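# Collapse of the Norm-Mixed Twin Support Vector Machine and a Separability Threshold for Gaussian Mixtures in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** In this article we ask when the norm-mixed twin support vector machine of Alvarez, López and Ruiz collapses, that is, returns the normal vector zero. This happens exactly when the convex hull of one class meets the convex hull of the other dilated by $1+c$, where $c$ is the regularization parameter. For independent data drawn from a fixed number of nondegenerate Gaussian clusters, an explicit trace formula locates the transition to collapse, simultaneously for all $c$. Its error tends to zero as the smallest cluster size grows, uniformly in the dimension, the means and the covariances. The case $c=0$ gives the threshold of linear separability for such mixtures, without proportional asymptotics or spectral assumptions.

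**Keywords** Twin support vector machines · Linear separability · Gaussian polytopes · Phase transition

**Mathematics Subject Classification** 62H30 · 60D05 · 90C25

## 1 Introduction

In this paper we study the solution $(w_c,t_c)$ of the strongly convex problem

$$(T_c)\qquad \min_{w,t}\Big\{\|D_1w+\mathbf e t\|_\infty+\frac c2(\|w\|^2+t^2)\ \Big|\ -(D_2w+\mathbf e t)\ge \mathbf e\Big\}.$$

Here $c>0$, $\mathbf e$ is a vector of ones, and the rows of $D_1$ and $D_2$ are the training points of two classes in $\mathbb R^n$. Together with the problem obtained by exchanging the classes, $(T_c)$ forms the norm-mixed twin support vector machine. Alvarez, López and Ruiz (preprint, Section 4.3) proposed this variant of the classifier of Jayadeva et al. (2007) and solved it with their interior proximal alternating direction method, RIPADM.

The purpose of $(T_c)$ is to produce a hyperplane $\langle w_c,x\rangle+t_c=0$. However, the point $(0,-1)$ is always feasible, has value $1+c/2$, and defines no hyperplane. We say that $(T_c)$ *collapses* if $w_c=0$. For one of the four data sets in that preprint, the value reported for RIPADM with $c=1$ is $1.500000$. This leads us to ask when collapse occurs.

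Let $X$ and $Y$ be the convex hulls of the rows of $D_1$ and $D_2$. We first show that $(T_c)$ collapses if and only if $c$ belongs to

$$J=\{c\ge0\mid X\cap(1+c)Y\neq\emptyset\}.\tag{1}$$

Note that $0\notin J$ means that the classes are strictly linearly separable.

Our main result (*cf.* Theorem 1) locates $J$ when each class consists of finitely many large Gaussian clusters. For instance, suppose that class $\ell$ consists of $m_\ell$ independent points with law $N(\mu_\ell,\Sigma_\ell)$, where $\Sigma_\ell\succ0$. Put $s=1+c$, $\nu=\mu_1-s\mu_2$ and

$$\Gamma(c)^2=\inf_{1\le\tau_\ell\le\sqrt{m_\ell}}\ \sup_{0<\theta<1}\operatorname{tr}\Big[\Big(\frac{R(\tau_1)^2}{\theta}\Sigma_1+\frac{s^2R(\tau_2)^2}{1-\theta}\Sigma_2\Big)^{-1}\Big(\nu\nu^t+\frac{\tau_1^2}{m_1}\Sigma_1+\frac{s^2\tau_2^2}{m_2}\Sigma_2\Big)\Big],$$

where $R$ is the scalar function defined in (2). With probability at least $1-\varepsilon$, collapse occurs for all $c$ with $\Gamma(c)\le1-\varepsilon$ and for no $c$ with $\Gamma(c)>1+\varepsilon$. The only requirement is that $m_1$ and $m_2$ exceed a number depending on $\varepsilon$ alone.

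Null solutions of the usual support vector machine were characterized by Rifkin et al. (1999), and our derivation of (1) is an optimality argument of the same kind. The closest work to Theorem 1 concerns separability, that is, $c=0$. Cover (1965) found the threshold of $2n$ points for random labels, and Candès and Sur (2020) treated the logistic model. Two Gaussian classes with a common covariance were analyzed by Deng et al. (2022), Mignacco et al. (2020), Kammoun and Alouini (2020), and Huang and Yang (2020). Loureiro et al. (2021) obtained exact asymptotics for mixtures with different covariances.

These results on mixtures take the sample size proportional to the dimension and normalize the means and covariances. The conic bounds of Amelunxen et al. (2014) are nonasymptotic, but they rest on a rotation invariance that is lost for nonproportional covariances. As far as we know, no earlier threshold holds uniformly over all dimensions, means and covariances.

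Our proof starts from the inequality of Gordon (1985). We use it in both directions, as in Thrampoulidis et al. (2015), and with several blocks, as in Akhtiamov et al. (2024). The customary next step is to pass to the limit in a scalar saddle point problem, which is where the asymptotic assumptions enter. Instead, we model each cluster by a deterministic convex set in a space of Gaussian random vectors. A certificate of intersection or separation in that space becomes a certificate for most realizations once a bounded number of directions has been removed.

**Outline of the paper.** Section 2 contains the collapse criterion and two tools. Section 3 is devoted to the main theorem, and section 4 to its consequences. Section 5 discusses its limitations.

## 2 Preliminaries

### 2.1 The collapse criterion

**Proposition 1** *Let $D_1,D_2$ be arbitrary, let $c>0$, and let $v_c$ be the optimal value of $(T_c)$.*

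*(i) $(T_c)$ collapses if and only if $c\in J$. The set $J$ is a closed interval, possibly empty or unbounded.*

*(ii) $\|w_c\|^2+(t_c+1)^2\le\frac2c\,(1+\frac c2-v_c)$.*

*(iii) Both twin problems collapse for all values of their parameters if and only if $0\in X\cap Y$.*

*Proof.* (i) If $w_c=0$, then $t_c$ minimizes $|t|+ct^2/2$ over $t\le-1$, so $t_c=-1$. At $(0,-1)$ all the residuals equal $-1$ and all the constraints are active. Hence the subdifferential of the first term is $-(X\times\{1\})$, and the normal cone to the feasible set is generated by $Y\times\{1\}$. Thus $(0,-1)$ is optimal if and only if

$$0=-(x,1)+c\,(0,-1)+s\,(y,1)\quad\text{for some }x\in X,\ y\in Y,\ s\ge0.$$

This means that $s=1+c$ and $x=sy$. Moreover, $J$ is the intersection of $\mathbb R_+$ with the image of the polyhedron $\{(\alpha,\beta)\ge0\mid \mathbf e^t\alpha=1,\ D_1^t\alpha=D_2^t\beta\}$ under the map $\mathbf e^t\beta-1$.

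(ii) Compare the solution with the feasible point $(0,-1)$ and use strong convexity.

(iii) If $J$ is unbounded, then $Y$ meets $X/s$ for arbitrarily large $s$, so $0\in Y$. The twin problem gives $0\in X$. The converse follows from (i). □

### 2.2 The radius function

Let $\gamma\sim N(0,1)$, and write

$$\bar\Phi(\kappa)=\mathbb P(\gamma>\kappa),\qquad \chi(\kappa)=\mathbb E(\gamma-\kappa)_+,\qquad \psi(\kappa)=\big(\mathbb E(\gamma-\kappa)_+^2\big)^{1/2}.$$

**Definition 1** The radius function is

$$R(\tau)=\inf_{\kappa\in\mathbb R}\{\kappa+\tau\psi(\kappa)\},\qquad\tau\ge1.\tag{2}$$

This is the second moment risk measure of Krokhmal (2007), evaluated at $\gamma$.

**Lemma 1** *The function $R$ is concave, continuous and strictly increasing, with $R(1)=0$. For $\tau>1$, the infimum in (2) is attained only at the unique solution $\kappa_\tau$ of $\psi(\kappa)=\tau\chi(\kappa)$, and*

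$$R(\tau)=\mathbb E[\gamma(\gamma-\kappa_\tau)_+]/\chi(\kappa_\tau).$$

*Moreover, $R(\tau)\le\tau/\sqrt2$, with equality exactly at $\tau=\sqrt\pi$.*

*Proof.* We have $\chi'=-\bar\Phi$ and $\psi'=-\chi/\psi$. The Cauchy–Schwarz inequality gives $\chi^2<\bar\Phi\psi^2$, so $\psi/\chi$ is strictly increasing and tends to $\infty$ at $+\infty$. For $\kappa<0$ we have $|\kappa|\le\chi\le\psi\le\sqrt{1+\kappa^2}$. Therefore $\psi/\chi\to1$ at $-\infty$, and $R(1)=0$.

Differentiating in (2) identifies the minimizer. The formula for $R$ follows from $\mathbb E[\gamma(\gamma-\kappa)_+]=\psi^2+\kappa\chi$. As an infimum of strictly increasing affine functions, attained for $\tau>1$, the function $R$ is concave, upper semicontinuous and strictly increasing, hence continuous. The last assertion is the case $\kappa=0$. □

### 2.3 Gaussian comparison

**Proposition 2** *(Gordon, 1985, Theorem 1.1) Let $Z,Z'$ be Gaussian processes with continuous paths and the same mean, indexed by a product of two compact Euclidean sets. Suppose that*

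$$\operatorname{Cov}\big(Z(a,b),Z(a',b')\big)\ge\operatorname{Cov}\big(Z'(a,b),Z'(a',b')\big)$$

*for all indices, with equality when $a=a'$. Then $\min_a\max_bZ$ is stochastically at least as large as $\min_a\max_bZ'$.*

The original statement concerns finite index sets. The compact case follows by approximation with finite nets.

## 3 The collapse threshold for Gaussian mixtures

We consider the following model.

**Assumption A**

$(A_1)$ The training points are independent and form $K$ clusters. Cluster $\ell$ consists of $m_\ell\ge2$ points with law $N(\mu_\ell,\Sigma_\ell)$, where $\Sigma_\ell\succ0$.

$(A_2)$ The clusters with $\ell\in I_1$ form $D_1$ and those with $\ell\in I_2$ form $D_2$, where $I_1,I_2$ are nonempty and partition $\{1,\dots,K\}$.

Put $\nu_\ell=\mu_\ell$ for $\ell\in I_1$ and $\nu_\ell=-\mu_\ell$ for $\ell\in I_2$. Denote by $\Delta_k$ the unit simplex of $\mathbb R^k$, and let

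$$\mathcal P_c=\Big\{p\in\mathbb R^K_+\ \Big|\ \sum_{I_1}p_\ell=1,\ \sum_{I_2}p_\ell=1+c\Big\}.$$

For $p\in\mathcal P_c$, $1\le\tau_\ell\le\sqrt{m_\ell}$ and $\theta\in\operatorname{ri}\Delta_K$, set

$$\nu=\sum_\ell p_\ell\nu_\ell,\qquad S=\sum_\ell\frac{p_\ell^2R(\tau_\ell)^2}{\theta_\ell}\Sigma_\ell,\qquad V=\nu\nu^t+\sum_\ell\frac{p_\ell^2\tau_\ell^2}{m_\ell}\Sigma_\ell.$$

For $c\ge0$ we define $\Gamma(c)\ge0$ by

$$\Gamma(c)^2=\inf_{p,\tau}\ \sup_\theta\ \operatorname{tr}(S^{-1}V).\tag{3}$$

The matrix $S$ is either positive definite or zero. In the latter case the trace is read as $+\infty$.

**Theorem 1** *For every $K$ and $\varepsilon\in(0,1)$ there is a number $m_0=m_0(K,\varepsilon)$ with the following property. Under Assumption A, if $m_\ell\ge m_0$ for all $\ell$, then with probability at least $1-\varepsilon$,*

$$\{c\ge0\mid\Gamma(c)\le1-\varepsilon\}\ \subset\ J\ \subset\ \{c\ge0\mid\Gamma(c)\le1+\varepsilon\}.$$

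Since the statement is simultaneous in $c$, it also applies to a parameter tuned on the data.

The proof uses four lemmas. Lemma 2 interprets $\Gamma$ geometrically, and Lemma 3 replaces the data matrices by Gaussian vectors. Lemmas 4 and 5 control the fluctuations of these vectors. They are combined in Proposition 3.

We first fix some notation. Let $L_\ell=\Sigma_\ell^{1/2}$. After changing the sign of the second class, the points of cluster $\ell$ are the columns of $\nu_\ell\mathbf e^t+L_\ell G_\ell$, where the $G_\ell$ are independent standard Gaussian matrices. Let $X_\ell$ be the convex hull of these columns. For a nonempty compact convex set $\mathcal P\subset\mathbb R_+^K$, consider the event

$$\mathcal E(\mathcal P)=\Big\{0\in\sum_\ell p_\ell X_\ell\ \text{ for some }p\in\mathcal P\Big\}.$$

Then $\mathcal E(\mathcal P_c)=\{c\in J\}$.

Let $g=(g_1,\dots,g_K)$ be a standard Gaussian vector of $(\mathbb R^n)^K$. Denote by $\mathcal H$ the finite dimensional space of affine maps $\xi(g)=v+Mg$ with values in $\mathbb R^n$, equipped with the scalar product $\mathbb E\langle\xi,\xi'\rangle$. Thus $\|\xi\|_{\mathcal H}^2=\|v\|^2+\|M\|_F^2$. For $r\ge0$ define

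$$\mathcal B_\ell(r)=\Big\{\nu_\ell+L_\ell\Big(\frac{\tau}{\sqrt{m_\ell}}g_\ell-z\Big)\ \Big|\ 1\le\tau\le\sqrt{m_\ell},\ z\in\mathcal H,\ \|z\|_{\mathcal H}\le rR(\tau)\Big\},$$

$$\mathcal B(\mathcal P,r)=\bigcup_{p\in\mathcal P}\ \sum_\ell p_\ell\mathcal B_\ell(r).$$

These are deterministic subsets of $\mathcal H$, and they increase with $r$.

**Lemma 2** *The set $\mathcal B(\mathcal P,r)$ is compact and convex. We have $\Gamma(c)\le r$ if and only if $0\in\mathcal B(\mathcal P_c,r)$. The sublevel sets of $\Gamma$ are intervals. In (3), the infimum is attained and the trace is concave in $\theta$.*

*Proof Lemma 2.* By Lemma 1, $\mathcal B_\ell(r)$ is an affine image of a compact convex set. Consequently $\mathcal B(\mathcal P,r)$ is compact, and the set

$$\Big\{(p,\xi)\ \Big|\ p\ge0,\ \xi\in\sum_\ell p_\ell\mathcal B_\ell(r)\Big\}$$

is convex. Hence $\mathcal B(\mathcal P,r)$ and $\{c\mid0\in\mathcal B(\mathcal P_c,r)\}$ are convex.

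Fix $(p,\tau)$ and put $\xi=\sum_\ell p_\ell(\nu_\ell+\tau_\ell m_\ell^{-1/2}L_\ell g_\ell)$, so that $\mathbb E\xi\xi^t=V\ne0$. The origin of $\mathcal H$ is represented with these values of $(p,\tau)$ if and only if

$$\xi=\sum_\ell p_\ell R(\tau_\ell)L_\ell z_\ell\tag{4}$$

has a solution with $\max_\ell\|z_\ell\|_{\mathcal H}\le r$. This is impossible if $S=0$. Otherwise, by the minimax theorem, the least admissible value of $r^2$ is

$$\max_{\theta\in\Delta_K}\ \inf\Big\{\sum_\ell\theta_\ell\|z_\ell\|_{\mathcal H}^2\ \Big|\ (4)\text{ holds}\Big\}.$$

The inner infimum is finite and concave in $\theta$, so its maximum equals its supremum over $\operatorname{ri}\Delta_K$. There it is attained at $z_\ell=\theta_\ell^{-1}p_\ell R(\tau_\ell)L_\ell S^{-1}\xi$ and equals $\mathbb E\langle\xi,S^{-1}\xi\rangle=\operatorname{tr}(S^{-1}V)$.

Thus $\Gamma(c)=\inf\{r\mid0\in\mathcal B(\mathcal P_c,r)\}$, and this infimum is attained by compactness. □

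Let $h_\ell\in\mathbb R^{m_\ell}$ be standard Gaussian vectors, independent of each other and of $g$. Let $U$ be the compact convex set of all $u=(u_\ell)$ with $u_\ell\in\mathbb R_+^{m_\ell}$ and $(\mathbf e^tu_\ell)_\ell\in\mathcal P$. Put

$$\Lambda(u,w)=\sum_\ell\Big[(\mathbf e^tu_\ell)\langle\nu_\ell,w\rangle+\|u_\ell\|\langle g_\ell,L_\ell w\rangle-\|L_\ell w\|\langle h_\ell,u_\ell\rangle\Big].$$

The next lemma is an instance of the block comparison of Akhtiamov et al. (2024). We include its short proof.

**Lemma 3** *With $u$ ranging over $U$ and $w$ over the unit ball,*

$$\mathbb P(\mathcal E(\mathcal P))\le2^K\,\mathbb P\big(\min_u\max_w\Lambda\le0\big),\qquad 1-\mathbb P(\mathcal E(\mathcal P))\le2^K\,\mathbb P\big(\max_w\min_u\Lambda>0\big).$$

*Proof Lemma 3.* Let $\zeta_\ell$ be further independent standard normal variables, and set

$$F(u,w)=\sum_\ell\langle w,(\nu_\ell\mathbf e^t+L_\ell G_\ell)u_\ell\rangle,\qquad Z(u,w)=F(u,w)+\sum_\ell\zeta_\ell\|u_\ell\|\|L_\ell w\|.$$

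The processes $Z$ and $\Lambda$ have the same mean. The covariance of $Z$ exceeds that of $\Lambda$ by

$$\sum_\ell\big(\|u_\ell\|\|u'_\ell\|-\langle u_\ell,u'_\ell\rangle\big)\big(\|L_\ell w\|\|L_\ell w'\|-\langle L_\ell w,L_\ell w'\rangle\big),$$

which is nonnegative and vanishes if $u=u'$ or $w=w'$.

If $\mathcal E(\mathcal P)$ occurs and all $\zeta_\ell\le0$, then $\min_u\max_wZ\le0$. Proposition 2 gives the first bound.

If $\mathcal E(\mathcal P)$ fails, strict separation gives $\max_w\min_uF>0$. The same holds for $Z$ when all $\zeta_\ell\ge0$. Proposition 2, applied to $-Z$ and $-\Lambda$ with $w$ as first index, gives the second bound. □

For a standard Gaussian vector $h\in\mathbb R^m$, define

$$\widehat R_h(\tau)=\max\{\langle h,u\rangle\mid u\in\Delta_m,\ \|u\|\le\tau/\sqrt m\}.$$

**Lemma 4** *Fix $\tau_0>1$. As $m\to\infty$,*

$$\sup_{\tau_0\le\tau\le\sqrt m}\Big|\frac{\widehat R_h(\tau)}{R(\tau)}-1\Big|\to0\ \text{ in probability},\qquad\sup_{\tau_0\le\tau\le\sqrt m}\frac{\tau}{\sqrt m\,R(\tau)}\to0.$$

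*Proof Lemma 4.* Put $\widehat\psi(\kappa)^2=m^{-1}\sum_i(h_i-\kappa)_+^2$. By the Cauchy–Schwarz inequality,

$$\widehat R_h(\tau)\le\kappa+\tau\widehat\psi(\kappa)\quad\text{for all }\kappa.\tag{5}$$

*Bounded $\tau$.* For fixed $\tau>1$, inequality (5) and the law of large numbers give $\widehat R_h(\tau)\le R(\tau)+o_{\mathbb P}(1)$. For the lower bound, take $1<\tau'<\tau$ and let $u\in\Delta_m$ be proportional to $((h_i-\kappa_{\tau'})_+)_i$. By Lemma 1, $\sqrt m\|u\|\to\tau'$ and $\langle h,u\rangle\to R(\tau')$ in probability. Hence $\widehat R_h(\tau)\to R(\tau)$. Since $\widehat R_h$ is monotone and $R$ is continuous, the convergence is uniform on every interval $[\tau_0,\tau_1]$.

*Large $\tau$.* Fix $\beta\in(0,1/2)$. For $\kappa\ge0$ we have $(x-\kappa)_+^2\le\beta^{-1}e^{\beta(x^2-\kappa^2)}$, and $\mathbb Ee^{\beta\gamma^2}<\infty$. So, with probability tending to one, both $\psi(\kappa)$ and $\widehat\psi(\kappa)$ are at most $C_\beta e^{-\beta\kappa^2/2}$ for all $\kappa\ge0$. By (2) and (5),

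$$\max\{R(\tau),\widehat R_h(\tau)\}\le\sqrt{(2/\beta)\log\tau}+C_\beta\quad\text{for all }\tau\ge1.\tag{6}$$

If $q=\bar\Phi^{-1}(\tau^{-2})$, then $\psi(\kappa)\ge(q-\kappa)_+/\tau$, so $R(\tau)\ge q$. Next, for $\tau\le\sqrt m$ let $k=\lceil m/\tau^2\rceil\le2m/\tau^2$. Equal weights on the $k$ largest entries of $h$ show that $\widehat R_h(\tau)\ge h_{(k)}$, the $k$-th largest entry.

The uniform order statistics $\bar\Phi(h_{(k)})$ have the joint law of $E_k/E_{m+1}$, where the $E_k$ are partial sums of independent standard exponential variables. By the strong law, for each $\eta>0$ there is $C_\eta$ such that, for large $m$ and with probability at least $1-\eta$, we have $\bar\Phi(h_{(k)})\le C_\eta k/m$ for all $k$. On this event,

$$R(\tau)\ge\bar\Phi^{-1}(\tau^{-2}),\qquad\widehat R_h(\tau)\ge\bar\Phi^{-1}(2C_\eta\tau^{-2})\qquad\text{for }\max\{1,2C_\eta\}<\tau^2\le m.\tag{7}$$

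Both lower bounds in (7) are equivalent to $2\sqrt{\log\tau}$ as $\tau\to\infty$. Take $\beta$ close to $1/2$ and then $\tau_1$ large. By (6) and (7), the ratio $\widehat R_h/R$ is then as close to $1$ as desired on $[\tau_1,\sqrt m]$. This proves the first limit.

Splitting at $\tau=m^{1/4}$, we see that the second supremum is at most $m^{-1/4}/R(\tau_0)+1/R(m^{1/4})$. This tends to zero by (7). □

The norm of an element of $\mathcal H$ need not concentrate. The next lemma obtains the upper bound we need by removing a number of directions that does not depend on $n$.

**Lemma 5** *Let $\xi_1,\dots,\xi_K\in\mathcal H$, $\delta\in(0,1)$ and $N=2K\delta^{-4}$. Given any $K$ vectors of $\mathbb R^{Kn}$, there is an orthogonal projection $Q$ of rank at most $N$, whose range contains these vectors, such that*

$$\mathbb P\big(\|\xi_\ell(g-Qg)\|>(1+\delta)\|\xi_\ell\|_{\mathcal H}\big)\le\delta^2\quad\text{for every }\ell.$$

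*Proof Lemma 5.* Write $\xi_\ell=v_\ell+M_\ell g$ and $\sigma_\ell=\|\xi_\ell\|_{\mathcal H}$. Since $\|M_\ell\|_F\le\sigma_\ell$, at most $\delta^{-4}$ singular values of $M_\ell$ exceed $\delta^2\sigma_\ell$. Let $Q$ project onto the span of the corresponding right singular vectors, for all $\ell$, and of the given vectors.

The function $g\mapsto\|\xi_\ell(g-Qg)\|$ is $\delta^2\sigma_\ell$-Lipschitz and has mean at most $\sigma_\ell$. By the Gaussian Poincaré inequality its variance is at most $\delta^4\sigma_\ell^2$. Chebyshev's inequality gives the result. □

**Proposition 3** *For every $K$ and $\varepsilon\in(0,1)$ there is $m_0(K,\varepsilon)$ such that the following holds whenever all $m_\ell\ge m_0$ and $\mathcal P\subset\mathbb R_+^K$ is nonempty, compact and convex.*

*(i) If $0\in\mathcal B(\mathcal P,1-\varepsilon)$, then $\mathbb P(\mathcal E(\mathcal P))\ge1-\varepsilon$.*

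*(ii) If $0\notin\mathcal B(\mathcal P,1+\varepsilon)$, then $\mathbb P(\mathcal E(\mathcal P))\le\varepsilon$.*

*Proof Proposition 3.* Choose $0<\delta\le\varepsilon/5$ with $3K2^K\delta^2\le\varepsilon$, and let $N=2K\delta^{-4}$. By Lemma 4 there is $m_0\ge4$, depending only on $K$ and $\delta$, such that with probability at least $1-K\delta^2$,

$$|\widehat R_{h_\ell}(\tau)-R(\tau)|\le\delta R(\tau),\qquad\frac{\tau}{\sqrt{m_\ell}}\cdot\frac{\sqrt N}{\delta}\le\delta R(\tau)\tag{8}$$

for all $\ell$ and all $\tau\in[1+\delta,\sqrt{m_\ell}]$. We fix vectors $h_\ell$ satisfying (8) and compute probabilities with respect to $g$.

(i) By hypothesis there are $p\in\mathcal P$, numbers $\tau_\ell$, and maps $z_\ell\in\mathcal H$ with $\|z_\ell\|_{\mathcal H}\le(1-\varepsilon)R(\tau_\ell)$, such that

$$\sum_\ell p_\ell\Big[\nu_\ell+L_\ell\Big(\frac{\tau_\ell}{\sqrt{m_\ell}}g_\ell-z_\ell(g)\Big)\Big]=0\quad\text{for every }g\in\mathbb R^{Kn}.\tag{9}$$

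Put $\bar\tau_\ell=\max\{\tau_\ell,1+\delta\}$, and let $\bar u_\ell\in\Delta_{m_\ell}$ attain $\widehat R_{h_\ell}(\bar\tau_\ell)$. In (9), multiply each block $g_j$ by the factor $\sqrt{m_j}\|\bar u_j\|/\tau_j$, which is at most $1+\delta$. This gives maps $\bar z_\ell\in\mathcal H$ such that

$$\sum_\ell p_\ell\big[\nu_\ell+L_\ell(\|\bar u_\ell\|g_\ell-\bar z_\ell(g))\big]\equiv0,\qquad\|\bar z_\ell\|_{\mathcal H}\le(1+\delta)(1-\varepsilon)R(\bar\tau_\ell).$$

Apply Lemma 5 to the $\bar z_\ell$ and evaluate the last identity at $g-Qg$. We obtain

$$\sum_\ell p_\ell\big(\nu_\ell+\|\bar u_\ell\|L_\ell g_\ell\big)=\sum_\ell p_\ell L_\ell y_\ell,\qquad y_\ell:=\bar z_\ell(g-Qg)+\|\bar u_\ell\|(Qg)_\ell.\tag{10}$$

By Markov's inequality, $\|Qg\|\le\sqrt N/\delta$ with probability at least $1-\delta^2$. Hence, by Lemma 5 and (8), with probability at least $1-(K+1)\delta^2$ we have, for all $\ell$,

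$$\|y_\ell\|\le\big[(1+\delta)^2(1-\varepsilon)+\delta\big]R(\bar\tau_\ell)\le(1-\delta)R(\bar\tau_\ell)\le\langle h_\ell,\bar u_\ell\rangle.$$

For $u=(p_\ell\bar u_\ell)_\ell\in U$ and every $w$, equation (10) then yields

$$\Lambda(u,w)=\sum_\ell p_\ell\big[\langle y_\ell,L_\ell w\rangle-\|L_\ell w\|\langle h_\ell,\bar u_\ell\rangle\big]\le0.$$

Including the probability that (8) fails, we get $\mathbb P(\max_w\min_u\Lambda>0)\le3K\delta^2$. Lemma 3 proves (i).

(ii) By Lemma 2 and strict separation in $\mathcal H$, there is $W=v+Mg$ such that $\mathbb E\langle W,\xi\rangle>0$ for all $\xi\in\mathcal B(\mathcal P,1+\varepsilon)$. Put

$$\sigma_\ell=\|L_\ell W\|_{\mathcal H},\qquad q_\ell=\mathbb E\langle g_\ell,L_\ell W\rangle.$$

Taking $z$ proportional to $L_\ell W$ in the definition of $\mathcal B_\ell$, we find

$$\sum_\ell p_\ell\Big[\langle\nu_\ell,v\rangle+\frac{\tau_\ell q_\ell}{\sqrt{m_\ell}}-(1+\varepsilon)R(\tau_\ell)\sigma_\ell\Big]>0\tag{11}$$

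for all $p\in\mathcal P$ and $1\le\tau_\ell\le\sqrt{m_\ell}$. Replacing $g_\ell$ by $-g_\ell$ in $W$ changes the sign of $q_\ell$ and no other quantity in (11). We may therefore assume that all $q_\ell\ge0$.

Apply Lemma 5 to the maps $L_\ell(v+(1+\delta)Mg)$ and the vectors $M^t\nu_\ell$, and set

$$w=v+(1+\delta)M(I-Q)g.$$

Since $(I-Q)M^t\nu_\ell=0$, with probability at least $1-K\delta^2$ we have, for all $\ell$,

$$\langle\nu_\ell,w\rangle=\langle\nu_\ell,v\rangle,\qquad\|L_\ell w\|\le(1+\delta)^2\sigma_\ell.\tag{12}$$

Let $\iota_\ell:\mathbb R^n\to\mathbb R^{Kn}$ be the inclusion of the $\ell$-th block. Then

$$\langle g_\ell,L_\ell w\rangle=\langle g_\ell,L_\ell v\rangle+\langle g,A_\ell g\rangle,\qquad A_\ell=(1+\delta)\iota_\ell L_\ell M(I-Q).$$

We have $q_\ell=\operatorname{tr}(\iota_\ell L_\ell M)$ and $|\operatorname{tr}(\iota_\ell L_\ell MQ)|\le\|L_\ell M\|_F\|Q\|_F\le\sigma_\ell\sqrt N$. So the mean of $\langle g_\ell,L_\ell w\rangle$ is at least $(1+\delta)q_\ell-2\sigma_\ell\sqrt N$. Its variance is at most $\|L_\ell v\|^2+2\|A_\ell\|_F^2\le9\sigma_\ell^2$.

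Note that $2\sqrt N+3/\delta\le5\sqrt N\le\sqrt N/\delta$. By Chebyshev's inequality, with probability at least $1-K\delta^2$,

$$\langle g_\ell,L_\ell w\rangle\ge(1+\delta)q_\ell-\sigma_\ell\sqrt N/\delta\quad\text{for all }\ell.\tag{13}$$

Suppose that (12) and (13) hold, and take any $u\in U$. Write $u_\ell=p_\ell\bar u_\ell$ with $p\in\mathcal P$ and $\bar u_\ell\in\Delta_{m_\ell}$, and put $\tau_\ell=\max\{1+\delta,\sqrt{m_\ell}\|\bar u_\ell\|\}$. Since $m_\ell^{-1/2}\le\|\bar u_\ell\|\le1$, we have $\tau_\ell\le\sqrt{m_\ell}$ and

$$\|\bar u_\ell\|\le\tau_\ell/\sqrt{m_\ell}\le(1+\delta)\|\bar u_\ell\|.$$

From (8), (12), (13) and $q_\ell\ge0$ it follows that

$$\|\bar u_\ell\|\langle g_\ell,L_\ell w\rangle-\|L_\ell w\|\langle h_\ell,\bar u_\ell\rangle\ge\frac{\tau_\ell q_\ell}{\sqrt{m_\ell}}-\big[\delta+(1+\delta)^3\big]R(\tau_\ell)\sigma_\ell.$$

The factor in square brackets is at most $1+5\delta\le1+\varepsilon$. By (11) and (12), $\Lambda(u,w)>0$ for every $u\in U$. As $\Lambda$ is positively homogeneous in $w$, this gives $\min_u\max_w\Lambda>0$.

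The total probability that (8), (12) or (13) fails is at most $3K\delta^2$. Lemma 3 proves (ii). □

*Proof Theorem 1.* Take $m_0$ from Proposition 3 with $\varepsilon/4$ in place of $\varepsilon$.

By Lemma 2, $\{\Gamma\le1-\varepsilon\}$ is an interval. By Proposition 3(i), the two endpoints of any compact subinterval lie in $J$ with probability at least $1-\varepsilon/2$. In that case the whole subinterval lies in $J$, because $J$ is convex. An increasing exhaustion by compact subintervals gives the first inclusion with probability at least $1-\varepsilon/2$.

The set $\{\Gamma>1+\varepsilon\}$ is a union of at most two intervals. Let $[c',c'']$ be contained in one of them, and let $\mathcal P=\bigcup_{c'\le c\le c''}\mathcal P_c$. This set is compact and convex, and $0\notin\mathcal B(\mathcal P,1+\varepsilon)$ by Lemma 2. By Proposition 3(ii), $J$ meets $[c',c'']$ with probability at most $\varepsilon/4$. Exhausting both intervals gives the second inclusion with probability at least $1-\varepsilon/2$. □

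## 4 Applications

Assumption A is in force in sections 4.1–4.3, and we write $s=1+c$.

### 4.1 Sharpness in the sample size

Theorem 1 measures the width of the transition in terms of $\Gamma$. When the means are bounded in Mahalanobis norm, the transition is also sharp in the number of points, whatever the covariances.

**Corollary 1** *For every $K$, $D>0$ and $\varepsilon\in(0,1)$ there is $m_0(K,D,\varepsilon)$ with the following property. Let $c\ge0$, and suppose that $\|\Sigma_\ell^{-1/2}\mu_\ell\|\le D$, $m_\ell\ge m_0$ and $m'_\ell\ge(1+\varepsilon)m_\ell$ for all $\ell$. If $\mathbb P(c\in J)\ge\varepsilon$ for the sizes $m_\ell$, then $\mathbb P(c\in J)\ge1-\varepsilon$ for the sizes $m'_\ell$.*

*Proof.* Let $a=(1+\varepsilon)^{1/4}$. Choose $\delta\in(0,\varepsilon)$ so small that $\lambda:=1-4\delta\ge1/a$ and

$$\lambda(1+\delta)R(\tau)+4\delta D\le(1-\delta)R(a\tau)\quad\text{for all }\tau\ge1.\tag{14}$$

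This is possible because (14) holds automatically when $R(\tau)\ge2D$, while $R(a\tau)-R(\tau)$ has a positive minimum on the compact set $\{R\le2D\}$.

Theorem 1, applied with $\delta$, shows that $\Gamma(c)\le1+\delta$ for the sizes $m_\ell$. For an element of $\mathcal B_\ell(1+\delta)$ we can write

$$\lambda\Big[\nu_\ell+L_\ell\Big(\frac{\tau g_\ell}{\sqrt{m_\ell}}-z\Big)\Big]=\nu_\ell+L_\ell\Big(\frac{\tau'g_\ell}{\sqrt{m'_\ell}}-z'\Big),$$

where $\tau'=\lambda\tau\sqrt{m'_\ell/m_\ell}\in[a\tau,\sqrt{m'_\ell}]$ and $z'=\lambda z+4\delta L_\ell^{-1}\nu_\ell$. By (14), $\|z'\|_{\mathcal H}\le(1-\delta)R(\tau')$. Lemma 2 now gives $\Gamma(c)\le1-\delta$ for the sizes $m'_\ell$, and Theorem 1 applies again. □

### 4.2 Comparison with Cover's threshold

The next result shows that the transition never comes before $2n$ points. For two clusters it identifies when that value is attained, which can happen with very different covariances.

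**Corollary 2** *Let $m=\sum_\ell m_\ell$. Then $\Gamma(c)^2\ge2n/m$. If $K=2$, $I_1=\{1\}$ and $m_1,m_2\ge4$, equality holds if and only if $\mu_1=s\mu_2$ and*

$$\operatorname{tr}\Big[\Big(\frac{\Sigma_1}{m_1}+\frac{s^2\Sigma_2}{m_2}\Big)^{-1}\Big(\frac{\Sigma_1}{m_1^2}-\frac{s^2\Sigma_2}{m_2^2}\Big)\Big]=0.\tag{15}$$

*Proof.* Take $\bar\theta_\ell=m_\ell/m$. Since $R(\tau)^2\le\tau^2/2$, we have $S\preceq\frac m2V$ at $\bar\theta$. This gives the inequality.

Let $K=2$, so that $p=(1,s)$. The infimum in (3) is attained. Hence equality holds exactly when, for some $\tau$, we have $S=\frac m2V$ at $\bar\theta$ and $\bar\theta$ maximizes the trace. By Lemma 1, the first condition means that $\nu=0$ and $\tau_1=\tau_2=\sqrt\pi$.

In that case, the partial derivatives of the trace at $\bar\theta$ are a common positive multiple of $p_\ell^2m_\ell^{-2}\operatorname{tr}(V^{-1}\Sigma_\ell)$. By concavity, $\bar\theta$ is a maximizer if and only if these two numbers agree, which is (15). □

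### 4.3 Two classes with a common covariance

Let $K=2$, $I_1=\{1\}$ and $\Sigma_1=\Sigma_2=\Sigma$. The supremum in (3) can then be computed, and

$$\Gamma(c)^2=\min_{1\le\tau_\ell\le\sqrt{m_\ell}}\frac{\|\Sigma^{-1/2}(\mu_1-s\mu_2)\|^2+n\big(\tau_1^2/m_1+s^2\tau_2^2/m_2\big)}{\big(R(\tau_1)+sR(\tau_2)\big)^2}.\tag{16}$$

Thus the means enter through $\mu_1-(1+c)\mu_2$, and not through their difference.

**Corollary 3** *In this setting, fix $c\ge0$, and suppose that $\mu_1=s\mu_2$ and $m_1=m_2\to\infty$. Define*

$$\alpha(c)^{-1}=\min_{\kappa}\ \{\psi(\kappa)^2+\psi(-\kappa/s)^2\}.\tag{17}$$

*Then $\mathbb P(c\in J)\to1$ if $\liminf m_1/n>\alpha(c)$, and $\mathbb P(c\in J)\to0$ if $\limsup m_1/n<\alpha(c)$. The function $\alpha$ increases strictly from $\alpha(0)=1$ to the limit $2$.*

*Proof.* The function in (17) is convex and coercive, and its minimizer $\kappa$ satisfies $s\chi(\kappa)=\chi(-\kappa/s)$. By (2) and the Cauchy–Schwarz inequality,

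$$R(\tau_1)+sR(\tau_2)\le\tau_1\psi(\kappa)+s\tau_2\psi(-\kappa/s)\le\sqrt{(\tau_1^2+s^2\tau_2^2)/\alpha(c)}.$$

Both inequalities are equalities for $\tau_1=(\psi/\chi)(\kappa)$ and $\tau_2=(\psi/\chi)(-\kappa/s)$. These values are admissible for large $m_1$. So (16) gives $\Gamma(c)^2=\alpha(c)n/m_1$, and Theorem 1 yields the two limits.

For $s=1$ the function in (17) equals $1+\kappa^2$. For $s>1$ it has value $1$ and negative derivative at $0$, so its minimum is below $1$ and is attained at some $\kappa>0$. For such $\kappa$, the term $\psi(-\kappa/s)^2$ exceeds $1/2$ and decreases strictly in $s$. Finally, the choice $\kappa=\sqrt s$ shows that the minimum tends to $1/2$. □

*Remark 1* For centered classes, a stronger penalty on $(w,t)$ therefore delays the appearance of $w=0$. A numerical evaluation of (17) gives $\alpha(1)\approx1.07$. This threshold holds for $c=1$ whenever $\mu_1=2\mu_2$, even though the two classes can then be arbitrarily far apart.

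### 4.4 The reported experiments

Table 3 of Alvarez, López and Ruiz uses $c=1$ and a tolerance of $10^{-5}$ on the objective. The values reported there for RIPADM are:

| Data set | BUPA | AUS | WBC | DIA |
|---|---|---|---|---|
| Objective value | 1.350705 | 1.260135 | 1.496976 | 1.500000 |

Taking these values as reported, the first three problems do not collapse. For DIA, Proposition 1(ii) places the solution within $0.005$ of $(0,-1)$. We have not rerun this experiment. Whether the collapse is exact can be decided by testing the linear feasibility problem $X\cap2Y\neq\emptyset$.

## 5 Concluding remarks

We have shown that collapse of the norm-mixed twin support vector machine is an intersection problem in which the regularization parameter dilates one class. For a fixed number of large nondegenerate Gaussian clusters, the transition occurs at $\Gamma(c)=1$. The same formula governs linear separability, whether the dimension is fixed, comparable to the sample size, or much larger.

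The number $m_0$ comes from the limits in Lemma 4, and we have not estimated it. Our results also say nothing about the accuracy of the classifier when it does not collapse. Explicit error bounds, a growing number of clusters and non-Gaussian data remain to be studied.

## References

Akhtiamov, D., D. Bosch, R. Ghane, K.N. Varma, B. Hassibi, A novel Gaussian min-max theorem and its applications, arXiv:2402.07356 (2024).

Alvarez, F., J. López, N. Ruiz, Regularized interior proximal alternating direction method for separable convex optimization problems, preprint.

Amelunxen, D., M. Lotz, M. McCoy, J. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference,* **3,** 224–294 (2014).

Candès, E., P. Sur, The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression, *Ann. Statist.,* **48,** 27–42 (2020).

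Cover, T., Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.,* **14,** 326–334 (1965).

Deng, Z., A. Kammoun, C. Thrampoulidis, A model of double descent for high-dimensional binary linear classification, *Inf. Inference,* **11,** 435–495 (2022).

Gordon, Y., Some inequalities for Gaussian processes and applications, *Israel J. Math.,* **50,** 265–289 (1985).

Huang, H., Q. Yang, Large scale analysis of generalization error in learning using margin based classification methods, arXiv:2007.10112 (2020).

Jayadeva, R. Khemchandani, S. Chandra, Twin support vector machines for pattern classification, *IEEE Trans. Pattern Anal. Mach. Intell.,* **29,** 905–910 (2007).

Kammoun, A., M.-S. Alouini, On the precise error analysis of support vector machines, arXiv:2003.12972 (2020).

Krokhmal, P., Higher moment coherent risk measures, *Quant. Finance,* **7,** 373–387 (2007).

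Loureiro, B., G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborová, Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions, *Adv. Neural Inf. Process. Syst.,* **34** (2021).

Mignacco, F., F. Krzakala, Y. Lu, P. Urbani, L. Zdeborová, The role of regularization in classification of high-dimensional noisy Gaussian mixture, *Proc. International Conference on Machine Learning* (2020).

Rifkin, R., M. Pontil, A. Verri, A note on support vector machine degeneracy, *Proc. Algorithmic Learning Theory* (1999).

Thrampoulidis, C., S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, *Proc. Conference on Learning Theory* (2015).
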